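# The Value of Adaptive Designs in Noisy Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be gained by choosing measurements adaptively when the regression function is bounded, belongs to a known convex class, and is observed with Gaussian noise. We compare the minimax error of $n$ adaptive labels with that of $N\ge n$ labels chosen in advance, and determine the largest possible ratio up to logarithmic factors. At equal budgets, its exponent in $n$ is $1/2$ for arbitrary losses and $1/4$ for Euclidean losses. If the class is also symmetric, the exponents fall to $1/4$ and $1/6$. For a single linear functional, the ratio is at most 7. In terms of labels, the cost of giving up adaptivity is at most quadratic on symmetric classes and at most exponential on general convex classes, and both orders are attained. No bound depends on the dimension of the class or on the number of available measurements.

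## 1 Introduction

In active learning and sequential experimentation, earlier outcomes determine what is measured next. This can save labels, but it requires waiting for outcomes and updating the design while the study runs. An experimenter would like to know how much is lost by fixing the design beforehand.

Suppose that a regression function $f$ belongs to a class $F$ and that error is measured by a seminorm $\|\cdot\|$. The best guarantee available from $n$ adaptively chosen noisy labels is

$$R_n^{\rm ad}=\inf_{\text{adaptive}}\ \sup_{f\in F}\ \big(\mathbb E_f\|\hat f-f\|^2\big)^{1/2}. \tag{1}$$

When all $N$ query points must be chosen, possibly at random, before any label is seen, the best guarantee is

$$R_N^{\rm na}=\inf_{\text{non-adaptive}}\ \sup_{f\in F}\ \big(\mathbb E_f\|\hat f-f\|^2\big)^{1/2}. \tag{2}$$

We ask how large $R_N^{\rm na}/R_n^{\rm ad}$ can be when $F$ is convex. For example, a laboratory might estimate the response to many combinations of compounds, knowing only a bound on a smoothness norm or on the $\ell_1$ norm of a coefficient vector. Such bounds define symmetric convex classes. Monotonicity or positivity constraints define convex classes without symmetry. It turns out that this distinction decides whether adaptivity can save exponentially many assays.

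With noisy labels, the comparison has been made for particular classes. Castro, Willett and Nowak (2005) showed that adaptivity does not improve the minimax rate on Hölder classes, although it does on certain non-convex classes. Arias-Castro, Candès and Davenport (2013) limited its benefit in sparse estimation to a logarithmic factor. Plaskota (1996) showed that adaptive designs can greatly outperform *deterministic* fixed designs by using the noise as a source of randomness. We allow randomization in both (1) and (2) to exclude that effect.

A separate literature treats general convex classes with *exact* measurements. Deterministic adaptivity gains at most a factor of two on symmetric classes (Gal and Micchelli, 1980), and Novak (1996) asked about the randomized analogue. Heinrich (2023, 2024) found polynomial gaps, including one of order $n^{1/4}$ up to logarithms for a scalar mean, and asked for the largest possible exponent. When all linear measurements are allowed, Krieg, Novak and Ullrich (2024) showed that the largest gain in rate on symmetric classes is $1$, or $1/2$ for Hilbert targets. Matching examples are due to Kunsch, Novak and Wnuk (2023) and Kunsch and Wnuk (2024). Non-symmetric sets are studied further by Krieg, Novak and Ullrich (2026).

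Krieg, Novak and Ullrich (2024) single out the case of function evaluations as an open problem. We resolve its statistical version, in which the evaluations are noisy. To our knowledge, the only general bound previously available in this setting is the factor $O(\sqrt n)$ that follows from a two-point argument. We contribute the following.

- **Upper bounds:** We convert any adaptive learner into a non-adaptive one, losing at most the factors in Table 1. On a symmetric class, $n^2$ non-adaptive labels always match $n$ adaptive labels up to an absolute constant in the error.
- **Matching constructions:** We give problems that attain every entry of the table. For the exponent $1/6$, the learner uses weak measurements to discover which strong measurements will be informative.

| Loss | Convex class | Symmetric convex class |
|---|---|---|
| Any seminorm | $1+(n/\log N)^{1/2}$ | $1+(n^2/N)^{1/4}$ † |
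| Euclidean | $1+(n/\log N)^{1/4}$ † | $1+(n^2/N)^{1/6}$ † |
| One linear functional | $1$ | $1$ |

*Table 1: Order of the largest ratio $R_N^{\rm na}/R_n^{\rm ad}$ for $N\ge n\ge2$. Entries marked † are sharp up to a power of $\log n$. The others are sharp up to absolute constants.*

## 2 Problem Setting and Scalar Targets

### 2.1 Sampling Process

The *pool* $\mathcal X$ is a finite set of arbitrary size. The class $F\subseteq[-1,1]^{\mathcal X}$ is nonempty, closed and convex, and it is *symmetric* if $F=-F$. The loss $\|\cdot\|$ is a seminorm on $\mathbb R^{\mathcal X}$. It is *Euclidean* if $\|h\|=|Sh|$ for a linear map $S$ onto a Euclidean space. Prediction error in $L_2$ under any distribution on the pool is an example.

In round $t$, the learner chooses $X_t\in\mathcal X$ from its past observations and a private random seed. It observes

$$Y_t=f(X_t)+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}\mathcal N(0,1).$$

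Points may be repeated, with fresh noise each time. After the last round the learner returns $\hat f\in\mathbb R^{\mathcal X}$. It is *non-adaptive* if its query points depend only on the seed. Both kinds of learner know $F$ and the loss.

**Remark 1.** Any fixed positive noise level can be simulated from any other by averaging repeated labels and adding noise. Changing the noise level therefore changes the budgets in our results by constant factors.

### 2.2 Estimating a Linear Functional

**Additional notation:** Throughout, $N\ge n\ge2$ and $\rho=n^2/N$. The letters $C,c$ denote positive absolute constants. A *design* is a distribution $\pi$ on $\mathcal X$, and $\|h\|_\pi^2=\mathbb E_\pi h^2$. A linear functional $\phi$ is *dominated* if $|\phi(h)|\le\|h\|$ for all $h$.

For the upper bounds, we fix $\varepsilon>R_n^{\rm ad}$ and an $n$-label learner $\mathcal A$ whose root mean squared error is at most $\varepsilon$ on $F$. Each theorem follows by letting $\varepsilon$ decrease to $R_n^{\rm ad}$.

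**Weighted estimators:** The existence of $\mathcal A$ forces every dominated functional to have a good importance-weighted estimator.

**Lemma 1 (Importance weights).** *For every dominated $\phi$, there are a design $\pi$, a function $w$ and a number $b$ such that*

$$\|w\|_\pi^2\le16n\varepsilon^2,\qquad \sup_{f\in F}\big|\phi(f)-b-\mathbb E_\pi[wf]\big|\le4\varepsilon .$$

*If $F$ is symmetric, one design $\pi_0$ works for all dominated $\phi$.*

**Theorem 1 (Scalar targets).** *If $\|h\|=|\phi(h)|$ for a linear functional $\phi$, then $R_N^{\rm na}\le7R_n^{\rm ad}$.*

Appendix A proves both statements. The argument combines the modulus-of-continuity duality of Donoho (1994) with the allocation principle of Elfving (1952). The common design $\pi_0$ is obtained by running $\mathcal A$ on the zero function, as in the classical argument for exact measurements.

Theorem 1 concerns worst-case error. It is consistent with the instance-specific variance reductions available in adaptive experiments (Hahn, Hirano and Karlan, 2011).

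## 3 Limits on the Gain from Adaptivity

### 3.1 Symmetric Classes

**Theorem 2 (Symmetric classes).** *Suppose that $F$ is symmetric.*

*(a) For every loss, $R_N^{\rm na}\le C(1+\rho^{1/4})R_n^{\rm ad}$.*

*(b) For every Euclidean loss, $R_N^{\rm na}\le C(1+\rho^{1/6})R_n^{\rm ad}$.*

The proof is in Appendix C. Because each label carries little information, the success of $\mathcal A$ implies that $F$ has a $\kappa\varepsilon$-net of log-cardinality $O(1+n/\kappa^2)$. We select a net point by estimating, under $\pi_0$, the functionals that separate pairs of net points. The resulting error has order $\varepsilon(\kappa+\sqrt\rho/\kappa)$, which gives the exponent $1/4$.

For a Euclidean loss, we first estimate a projection of dimension $O(\kappa^2)$. The remaining part of each functional then admits weights that are smaller by a factor of order $\kappa$. The error becomes $\varepsilon(\kappa+\sqrt\rho/\kappa^2)$, which gives $1/6$.

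### 3.2 General Convex Classes

Without symmetry, different functionals can require different designs, and the possible gain is larger.

**Theorem 3 (Convex classes).** *Let $F$ be any class as in Section 2.1.*

*(a) For every loss, $R_N^{\rm na}\le C\big(1+\sqrt{n/\log N}\big)R_n^{\rm ad}$.*

*(b) For every Euclidean loss,*

$$R_N^{\rm na}\le C\big(1+(n/\log N)^{1/4}\big)(\log n)^{9/4}R_n^{\rm ad}.$$

*The factor $(\log n)^{9/4}$ can be omitted if $N\ge n^5$.*

The proof is in Appendix D. For (b), we run $\mathcal A$ on a synthetic average of functions from $F$ and examine how its mean output responds to one more summand. When $N<n^5$, linearizing this response gives vectors $(W_x)_{x\in\mathcal X}$ and the estimator

$$\widehat{Sf}=Sf_0+\frac1N\sum_{t=1}^N\frac{W_{X_t}}{\pi(X_t)}\big(Y_t-f_0(X_t)\big),\qquad X_t\overset{\rm iid}\sim\pi,\quad \pi(x)\propto|W_x|, \tag{3}$$

where $f_0\in F$ is fixed. This has the form of an augmented inverse-probability weighted estimator (Robins, Rotnitzky and Zhao, 1994) with a Neyman-type allocation.

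## 4 Problems That Attain the Limits

### 4.1 Error Ratios

**Theorem 4 (Matching constructions).** *In each of the following cases there is a problem with $R_N^{\rm na}\ge1/3$ and $R_N^{\rm na}\ge c(1+G)R_n^{\rm ad}$.*

*(a) A convex class, with $G=(n/\log N)^{1/2}$ for a maximum loss and $G=(n/\log N)^{1/4}$ for a Euclidean loss.*

*(b) A symmetric class, with $G=(\rho/\log(2+\rho))^{1/4}$ for a maximum loss and $G=(\rho/\log(2+\rho))^{1/8}$ for a Euclidean loss.*

*(c) A symmetric class, with $G=(\rho/\log^2n)^{1/6}$ for a Euclidean loss.*

Appendix E gives the constructions. Each loss is a multiple of the maximum or root mean squared prediction error on a subset of the pool.

In (a), one type of query locates the large coefficients and another reveals their signs. In (b), the learner finds the active blocks before decoding them. This builds on the block examples of Heinrich (2023) and on sequential screening as in Haupt, Castro and Nowak (2011). In (c), the learner grows a small set on which strong measurements are possible, until the rest of the signal is negligible. Its random thresholds resemble those used for filtering in robust statistics (Diakonikolas and Kane, 2023).

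### 4.2 Label Complexity

**Corollary 1 (Cost in labels).** *Non-adaptive learners attain error $CR_n^{\rm ad}$ with $n^2$ labels on every symmetric class, and with $\lceil e^n\rceil$ labels on every convex class.*

*Conversely, for every $A\ge1$ there is $c_A>0$ such that, for all large $n$, attaining error $AR_n^{\rm ad}$ can require more than $c_An^2$ labels on a symmetric class and more than $e^{c_An}$ labels on a convex class. Both lower bounds hold for Euclidean losses.*

The first statement follows from Theorems 2(a) and 3(a). For the second, take $N=\lfloor c_An^2\rfloor$ in Theorem 4(b) and $N=\lfloor e^{c_An}\rfloor$ in Theorem 4(a), with $c_A$ sufficiently small.

## 5 Conclusion

We have determined the exponents that govern the largest benefit of adaptivity in bounded, noisy regression over convex classes. Symmetry reduces the largest saving in labels from exponential to quadratic. The polynomial gaps known for scalar targets with exact measurements disappear at a fixed noise level.

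Three entries of Table 1 retain logarithmic gaps. Our reductions are statistical, and we make no claim about their running time. Our hard problems use very large pools, so it would be useful to know how the gaps depend on the pool size. We also leave open the sharp dependence on a noise level that vanishes with $n$.

## References

- Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.
- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *NeurIPS*.
- Diakonikolas, I. and Kane, D. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
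- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Gal, S. and Micchelli, C. (1980). Optimal sequential and non-sequential procedures for evaluating a functional. *Appl. Anal.* 10.
- Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29.
- Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.
- Heinrich, S. (2023). Randomized complexity of vector-valued approximation. arXiv:2306.13697.
- Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.
- Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimates of signals via indirect observations. *Electron. J. Stat.* 14.
- Krieg, D., Novak, E. and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.
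- Krieg, D., Novak, E. and Ullrich, M. (2026). On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733.
- Kunsch, R., Novak, E. and Wnuk, M. (2023). Randomized approximation of summable sequences – adaptive and non-adaptive. arXiv:2308.01705.
- Kunsch, R. and Wnuk, M. (2024). Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098.
- Novak, E. (1996). On the power of adaption. *J. Complexity* 12.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- Plaskota, L. (1996). How to benefit from noise. *J. Complexity* 12.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

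## A Proof of Theorem 1

### A.1 A Two-Point Bound

For any $f\in\mathbb R^{\mathcal X}$, let $P_f$ be the joint law of the seed and transcript when $\mathcal A$ is run on $f$. The chain rule gives

$$\mathrm{KL}(P_f\Vert P_g)=\tfrac12\,\mathbb E_f\sum_{t=1}^n(f-g)(X_t)^2. \tag{4}$$

Suppose that $f,g\in F$ and this divergence is at most $1/2$. Pinsker's inequality gives $\mathrm{TV}(P_f,P_g)\le1/2$, so

$$2\varepsilon\ge\mathbb E_f\|\hat f-f\|+\mathbb E_g\|\hat f-g\|\ge\|f-g\|\int\min(dP_f,dP_g)\ge\tfrac12\|f-g\|.$$

For arbitrary $f,g\in F$, apply this to $g$ and $g+\lambda(f-g)$ with $\lambda=(1+\sqrt n\|f-g\|_\infty)^{-1}$. We obtain

$$\|f-g\|\le4\varepsilon\big(1+\sqrt n\|f-g\|_\infty\big)\le12\sqrt n\,\varepsilon. \tag{5}$$

### A.2 Proof of Lemma 1

By (5),

$$\max_{h\in F-F}\ \min_{\|v\|_1\le4\varepsilon\sqrt n}\big[\phi(h)-\langle v,h\rangle\big]\le4\varepsilon .$$

The objective is bi-affine and both sets are compact and convex. By the minimax theorem, one $v$ works for all $h$. Thus $\phi-\langle v,\cdot\rangle$ varies by at most $4\varepsilon$ on $F$. Let $b$ be any of its values there, and put $\pi(x)=|v(x)|/\|v\|_1$ and $w=\|v\|_1\operatorname{sign}(v)$. If $v=0$, take $w=0$ and any design.

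For symmetric $F$, define $\pi_0(x)=n^{-1}\sum_tP_0(X_t=x)$. By (4), $\mathrm{KL}(P_0\Vert P_{\lambda f})=n\lambda^2\|f\|_{\pi_0}^2/2$. The same shrinking argument gives

$$\|f\|\le4\varepsilon\big(1+\sqrt n\|f\|_{\pi_0}\big)\qquad(f\in F).$$

Apply the minimax theorem over functions $w$ on the support of $\pi_0$ with $\|w\|_{\pi_0}\le4\varepsilon\sqrt n$. Some such $w$ satisfies $\phi(f)-\mathbb E_{\pi_0}[wf]\le4\varepsilon$ on $F$. Symmetry gives the absolute value, with $b=0$. ∎

### A.3 The Estimator

Sample independently from $\pi$ and estimate $\phi(f)$ by $b+N^{-1}\sum_tw(X_t)Y_t$. Since $|f|\le1$,

$$\mathbb E\,(w(X)Y)^2\le2\|w\|_\pi^2. \tag{6}$$

The mean squared error is therefore at most

$$(16+32n/N)\varepsilon^2. \tag{7}$$

This bound holds for every sample size $N$, and it is below $49\varepsilon^2$ when $N\ge n$. ∎

## B Auxiliary Lemmas and Proofs

The first lemma uses minimum-distance selection, as in Yatracos (1985) and Juditsky and Nemirovski (2020).

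**Lemma 2 (Reduction to finitely many functionals).** *Let $\kappa\ge4$ and $\ell=22n/\kappa^2+2$. There are a family $\Phi$ of at most $e^\ell$ dominated functionals and a rule mapping any numbers $(\hat\phi)_{\phi\in\Phi}$ to a function $\tilde f$ such that*

$$\|\tilde f-f\|\le3\kappa\varepsilon+2\max_{\phi\in\Phi}|\hat\phi-\phi(f)|\qquad(f\in F).$$

*Proof.* Suppose that $f_1,\dots,f_M\in F$ have pairwise distances greater than $\kappa\varepsilon$. Fix $f_0\in F$ and put $\lambda=4/\kappa$. The functions $g_a=(1-\lambda)f_0+\lambda f_a$ belong to $F$ and have pairwise distances greater than $4\varepsilon$. By Chebyshev's inequality, nearest-point decoding of the output of $\mathcal A$ recovers $a$ with probability at least $3/4$.

By (4), $\mathrm{KL}(P_{g_a}\Vert P_{(1-\lambda)f_0})\le8n/\kappa^2$. Fano's inequality gives $\frac34\log M\le8n/\kappa^2+\log2$, and hence $M^2\le e^\ell$.

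Take a maximal such set, which is a $\kappa\varepsilon$-net. For each pair $(a,b)$, choose a dominated $\phi$ with $\phi(f_a-f_b)=\|f_a-f_b\|$. These functionals form $\Phi$. Let $\tilde f$ minimize $\max_\phi|\hat\phi-\phi(f_a)|$ over the net.

Write $\Delta=\max_\phi|\hat\phi-\phi(f)|$, and let $f_a$ be within $\kappa\varepsilon$ of $f$. Both $f_a$ and $\tilde f$ have objective at most $\Delta+\kappa\varepsilon$. Therefore $\|\tilde f-f_a\|\le2\Delta+2\kappa\varepsilon$. ∎

The next lemma is a standard truncated-mean bound; compare Bubeck, Cesa-Bianchi and Lugosi (2013).

**Lemma 3 (Simultaneous estimation).** *Let $\ell\ge1$. Suppose that we have $k$ independent observations of each of at most $e^\ell$ variables, all with second moment at most $\sigma^2$. Different variables may be dependent. Their means can be estimated so that the largest error has root mean square at most $5\sigma\sqrt{\ell/k}$.*

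*Proof.* Clip the observations to $[-\tau,\tau]$, where $\tau=\sigma\sqrt{k/\ell}$, and average them. Put $s=\sigma^2/\tau=\sigma\sqrt{\ell/k}$. Clipping changes each mean by at most $s$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, a clipped observation $U$ satisfies $\mathbb E e^{\pm(U-\mathbb EU)/\tau}\le e^{\ell/k}$. Thus its average deviates from $\mathbb EU$ by more than $zs$ with probability at most $2e^{(1-z)\ell}$.

By a union bound, the largest error $\Delta$ satisfies $\mathbb P(\Delta>(3+u)s)\le2e^{-u}$ for $u\ge0$. Hence $\mathbb E(\Delta/s-3)_+^2\le4$, which proves the claim. ∎

**Lemma 4 (From priors to the worst case).** *Let $\mathcal G$ be a family of continuous functions on a compact set. Suppose that $\inf_{g\in\mathcal G}\int g\,d\mu\le a$ for every Borel probability measure $\mu$. For each $a'>a$, some finite convex combination of members of $\mathcal G$ is everywhere less than $a'$.*

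*Proof.* Otherwise, separate the convex hull of $\mathcal G$ from the open convex set $\{g:\max g<a'\}$. The separating functional is bounded above on the latter set, so it is positive. After normalization it is a probability measure with $\int g\,d\mu\ge a'$ for all $g\in\mathcal G$, a contradiction. ∎

## C Proof of Theorem 2

### C.1 Arbitrary Losses

Draw all $N$ queries from $\pi_0$. For each functional in Lemma 2, use the weights from Lemma 1 and the estimator from Lemma 3. By (6), we may take $\sigma^2=32n\varepsilon^2$. Therefore

$$R_N^{\rm na}\le\varepsilon\Big(3\kappa+8+10\sqrt{32n\ell/N}\Big). \tag{8}$$

Take $\kappa=4+\rho^{1/4}$. Since $n/N\le\sqrt\rho$, we have $n\ell/N\le24\sqrt\rho$. This proves (a).

### C.2 A Better Design for Euclidean Losses

**Lemma 5 (Design outside a small subspace).** *Let $F$ be symmetric, let $m\ge1$ be an integer, and put $r=4\sqrt m\,\varepsilon$. There are a design $\pi$ and an orthogonal projection $\Pi$ of rank at most $4m$ such that*

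$$|Sh|\le2|\Pi Sh|+2r\Big(1+\frac{3\sqrt n}{m}\|h\|_\pi\Big)\qquad(h\in F). \tag{9}$$

*Proof.* For a subspace $V$ of the range of $S$, let

$$\chi(h,V)=\min\{1,\operatorname{dist}(Sh,V)^2/r^2\}.$$

**Step 1: a bound for each prior.** Let $\mu$ be a prior on $F$, and put $\beta=\max_x\int h(x)^2d\mu(h)$. We adapt the argument of Assouad (1983). Draw $h_1,\dots,h_m$ independently from $\mu$, and draw independent uniform signs $s_1,\dots,s_m$. Run $\mathcal A$ on

$$Z=\frac1m\sum_{i=1}^ms_ih_i\in F.$$

Let $V_i=\operatorname{span}\{Sh_j:j<i\}$ and $\delta_i=\operatorname{dist}(Sh_i,V_i)$. Let $q_i$ be the corresponding Gram–Schmidt unit vector, or zero if $\delta_i=0$.

Condition on all the $h_j$ and on all signs except $s_i$. Let $P_i^\pm$ be the laws of the run for $s_i=\pm1$. The two values of $\langle q_i,SZ\rangle$ differ by $2\delta_i/m$. Integrating against $\min(dP_i^+,dP_i^-)$ shows that the conditional mean squared error in direction $q_i$ is at least

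$$\frac{\delta_i^2}{m^2}\big(1-\mathrm{TV}(P_i^+,P_i^-)\big)\ge\frac{r^2}{m^2}\big(\chi(h_i,V_i)-\mathrm{TV}(P_i^+,P_i^-)\big). \tag{10}$$

Let $P_i^0$ be the law of the run with the $i$th summand deleted. By the triangle inequality, Pinsker's inequality and (4),

$$\mathrm{TV}(P_i^+,P_i^-)\le\frac1m\Big(\mathbb E_{P_i^0}\sum_th_i(X_t)^2\Big)^{1/2}.$$

The law $P_i^0$ does not depend on $h_i$. By Jensen's inequality, the right side therefore has expectation at most $\sqrt{n\beta}/m$.

Now take expectations in (10) and sum over $i$. The total is at most $\varepsilon^2$ because the $q_i$ are orthogonal. Since $h_i$ is independent of $V_i$,

$$\inf_{\dim V\le m}\int\chi(h,V)\,d\mu(h)\le\frac{m\varepsilon^2}{r^2}+\frac{\sqrt{n\beta}}m\le\frac3{16}+\frac{2n\beta}{m^2}.$$

The last step uses $y\le1/8+2y^2$.

**Step 2: removing the prior.** Apply Lemma 4 to the functions $h\mapsto\chi(h,V)-2nh(x)^2/m^2$, indexed by $x\in\mathcal X$ and $\dim V\le m$. We obtain a random pair $(x,V)$ with finite support. If $\pi$ is the law of $x$, then

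$$\mathbb E_V\chi(h,V)\le\frac14+\frac{2n}{m^2}\|h\|_\pi^2\qquad(h\in F). \tag{11}$$

**Step 3: a fixed subspace.** Let $Q$ be the expectation of the orthogonal projection onto $V$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le m$. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalues above $1/4$. Its rank is at most $4m$.

If $\|h\|_\pi\le m/(3\sqrt n)$, then (11) implies $\operatorname{dist}(Sh,V)<r$ with probability at least $1/2$. Writing $y=Sh$, we get

$$\tfrac12(|y|^2-r^2)\le\langle y,Qy\rangle\le|\Pi y|^2+\tfrac14|y|^2.$$

Thus $|y|\le2|\Pi y|+2r$. For general $h\in F$, apply this to $h/(1+3\sqrt n\|h\|_\pi/m)$, which also belongs to $F$. ∎

### C.3 The Estimator for Euclidean Losses

Take $m=\lceil\rho^{1/3}\rceil\le n$ and $k=\lfloor N/2\rfloor\ge N/3$. Let $\phi$ be dominated. By (9), the minimax theorem and symmetry, there are a vector $a$ and weights $w$ such that

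$$|a|\le2,\qquad \|w\|_\pi\le\frac{6r\sqrt n}m,\qquad \sup_{f\in F}\big|\phi(f)-\langle a,\Pi Sf\rangle-\mathbb E_\pi[wf]\big|\le2r.$$

Draw $k$ queries from $\pi_0$. Use these same labels to estimate all coordinates of $\Pi Sf$ in an orthonormal basis of the range of $\Pi$. By (7), the total mean squared error is at most $4m(16+32n/k)\varepsilon^2\le Cr^2$. This controls $\langle a,\Pi Sf\rangle$ simultaneously for all $|a|\le2$.

Draw another $k$ queries from $\pi$. Apply Lemma 2 with $\kappa=4\sqrt m$, so that $\ell\le4n/m$. By (6) and Lemma 3, the largest error in estimating the means $\mathbb E_\pi[wf]$, over $\phi\in\Phi$, has root mean square at most

$$C\frac{r\sqrt n}{m}\sqrt{\frac{n}{mN}}=Cr\sqrt{\rho/m^3}\le Cr.$$

Lemma 2 now gives $R_N^{\rm na}\le Cr\le C(1+\rho^{1/6})\varepsilon$. ∎

## D Proof of Theorem 3

### D.1 Arbitrary Losses

For $N<15$, the claim follows from (5). Otherwise, apply Lemma 2 with $\kappa=4+\sqrt{88n/\log N}$. Then $\ell\le2+\frac14\log N$, so $|\Phi|\le e^2N^{1/4}\le N$.

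Give each functional $k=\lfloor N/|\Phi|\rfloor\ge N^{3/4}/15$ labels from its own design in Lemma 1. The bound (8) holds with $k$ in place of $N$ on its right side. Since $\ell/k\le C/\log N$, part (a) follows.

### D.2 Euclidean Losses: The Response to One Summand

We first express $Sf$ approximately as an expectation over a simulated run of $\mathcal A$. Sections D.3 and D.4 turn this expression into estimators for small and large budgets.

Projection onto $SF$ cannot increase the error, so we assume $S\hat f\in SF$. Fix $f_0\in F$, a prior $\mu$ on $H=F-f_0$, a distribution $\omega$ on $[0,1]$, and an integer $m\ge2$. Draw independent pairs $(h_i,u_i)\sim\mu\otimes\omega$, and put

$$Z=f_0+\frac1m\sum_{i=1}^mu_ih_i,\qquad Z'=f_0+\frac1m\sum_{i=1}^{m-1}u_ih_i.$$

Both belong to $F$. For a run on $Z$, define

$$\psi(h,u)=\mathbb E\big[S(\hat f-Z)\mid h_m=h,\ u_m=u\big],\qquad \bar\psi=\mathbb E\psi(h_m,u_m).$$

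By exchangeability, $\psi(h_i,u_i)-\bar\psi$ is the orthogonal projection of $S(\hat f-Z)$ onto the centered functions of $(h_i,u_i)$. These $m$ spaces are mutually orthogonal. Bessel's inequality gives

$$\int|\psi-\bar\psi|^2\,d(\mu\otimes\omega)\le\varepsilon^2/m. \tag{12}$$

Write $\mathbb E'$ for expectation over $Z'$ and a run on $Z'$, with noise $\xi_t=Y_t-Z'(X_t)$. Put $\eta=S(\hat f-Z')$ and

$$B_h=\frac1m\sum_t\xi_th(X_t),\qquad A_h=\frac1{m^2}\sum_th(X_t)^2,\qquad \Lambda_h(u)=e^{uB_h-u^2A_h/2}.$$

For real $u$, $\Lambda_h(u)$ is the likelihood ratio of a run on $Z'+uh/m$ to a run on $Z'$. Hence $\mathbb E'\Lambda_h(u)=1$, and

$$\psi(h,u)=\mathbb E'[\eta\Lambda_h(u)]-uSh/m. \tag{13}$$

Also $\mathbb E'|\eta|^2\le\varepsilon^2$ and $A_h\le4n/m^2$. By (5), $|\eta|\le12\sqrt n\,\varepsilon$.

### D.3 The Case $N<n^5$

Take $m=\lceil2\sqrt n\rceil$, so that $A_h\le1$. Define

$$W_x=\mathbb E'\Big[\eta\sum_t\xi_t\mathbf 1\{X_t=x\}\Big],\qquad Wh=\sum_xW_xh(x).$$

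**Size of the weights.** Choose vectors $v(x)$ with $|v(x)|\le1$ and $\langle v(x),W_x\rangle=|W_x|$. The terms $\xi_tv(X_t)$ are martingale differences, so

$$\sum_x|W_x|=\mathbb E'\Big\langle\eta,\sum_t\xi_tv(X_t)\Big\rangle\le\sqrt n\,\varepsilon. \tag{14}$$

**Bias.** We extract the linear term of (13) with a signed measure, a device from the theory of $K$-convexity (Pisier, 1989). Let $k=\lceil\log_2m\rceil$. Markov's polynomial inequality states that $|q'(0)|\le2k^2\max_{[0,1]}|q|$ when $\deg q\le k$. By Hahn–Banach, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2k^2$, with $\int q\,d\nu=q'(0)$ for all such $q$. Choose $\omega$ proportional to $|\nu|$.

For complex $z$,

$$|\Lambda_h(z)|^2=\Lambda_h(2\operatorname{Re}z)\,e^{|z|^2A_h},\qquad\text{so}\qquad \mathbb E'|\Lambda_h(z)|^2\le e^{|z|^2}.$$

Cauchy's formula on $|z|=2$ shows that the $j$th Taylor coefficient of $\Lambda_h$ has $L_2$ norm at most $e^22^{-j}$. Its linear coefficient is $B_h$.

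By (13) and Cauchy–Schwarz, $\psi(h,\cdot)$ is therefore within $e^2\varepsilon2^{-k}\le e^2\varepsilon/m$ of a polynomial of degree at most $k$, uniformly on $[0,1]$. The derivative of this polynomial at zero is $(Wh-Sh)/m$. Since $\nu$ annihilates constants,

$$|Wh-Sh|\le m\Big|\int(\psi(h,u)-\bar\psi)\,d\nu(u)\Big|+2k^2e^2\varepsilon.$$

Using (12), we conclude that

$$\int|Wh-Sh|\,d\mu(h)\le2k^2(\sqrt m+e^2)\varepsilon.$$

**The estimator.** Apply Lemma 4 to the functions $h\mapsto|Wh-Sh|$, over all $W$ with $\sum_x|W_x|\le\sqrt n\,\varepsilon$. Both the functions and the constraint are convex in $W$. We obtain a single such $W$ with

$$\sup_{h\in H}|Wh-Sh|\le Cn^{1/4}(\log n)^2\varepsilon.$$

Use this $W$ in (3), returning $Sf_0$ if $W=0$. The estimator has mean $Sf_0+W(f-f_0)$. Its variance is at most $5(\sum_x|W_x|)^2/N\le5\varepsilon^2$. Thus

$$R_N^{\rm na}\le Cn^{1/4}(\log n)^2\varepsilon.$$

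As $\log N<5\log n$, this proves the required bound.

### D.4 The Case $N\ge n^5$

Let $\omega$ be the point mass at $1$. Take $m=2+\lceil\sqrt{22n/\log N}\rceil$ and $\delta=m^{-2}$.

The non-adaptive learner simulates a run on $Z'$ using its own randomness. It then requests real labels at the simulated query points. After subtracting $f_0$, these labels are $y_t=h(X_t)+\zeta_t$, where $h=f-f_0$ and the $\zeta_t$ are fresh standard Gaussians. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and define

$$\hat\Lambda=\prod_{t=1}^n\frac{\varphi_{1-\delta}(\xi_t-y_t/m)}{\varphi_1(\xi_t)}.$$

Given the simulated run, Gaussian convolution shows that $\hat\Lambda$ has mean $\Lambda_h(1)$.

To bound its second moment, condition on $Z'$, the seed and all noise before round $t$. Integrating first over $\xi_t$ and then over $\zeta_t$, the $t$th factor has conditional second moment

$$\frac{\mathbb E_\zeta\,e^{\delta(h(X_t)+\zeta)^2/(1+\delta)}}{\sqrt{1-\delta^2}}\le\frac{e^{4\delta/(1-2\delta)}}{\sqrt{(1-\delta^2)(1-2\delta)}}\le e^{11\delta}.$$

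Here we used $|h|\le2$ and $\delta\le1/4$. Hence $\mathbb E\hat\Lambda^2\le e^{11n/m^2}\le\sqrt N$.

Perform $J=\lfloor N/n\rfloor$ independent repetitions and return

$$Sf_0+m\Big(\frac1J\sum_{j=1}^J\eta_j\hat\Lambda_j-\bar\psi\Big).$$

By (13), the bias is $m(\psi(h,1)-\bar\psi)$. By (12), its mean square under $\mu$ is at most $m\varepsilon^2$. The variance is at most

$$\frac{144m^2n\varepsilon^2\sqrt N}{J}\le\frac{288m^2n^2\varepsilon^2}{\sqrt N}\le Cm\varepsilon^2,$$

because $N\ge n^5$ and $m\le C\sqrt n$.

Project the output onto $SF$, which does not increase the error and makes the risk continuous in $f$. Every prior thus admits a non-adaptive learner with average squared error at most $Cm\varepsilon^2$. Mixtures of non-adaptive learners are non-adaptive, so Lemma 4 gives $R_N^{\rm na}\le C\sqrt m\,\varepsilon$. ∎

## E Proof of Theorem 4

### E.1 Preliminaries

In each construction, the zero estimate has error at most $1$. The bound $R_N^{\rm na}\ge1/3$ therefore accounts for the constant term in $1+G$. We use two further facts about vectors $\theta\in\mathbb R^D$ with $\|\theta\|_1\le1$.

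**(F1)** From $k$ labels $Y_t=\langle X_t,\theta\rangle+\xi_t$ with uniform sign vectors $X_t$, the estimate $\hat\theta=k^{-1}\sum_tY_tX_t$ satisfies $\mathbb E\|\hat\theta-\theta\|_\infty^2\le C\log(2D)/k$. Indeed, each coordinate of $Y_tX_t$ is unbiased and sub-Gaussian with variance proxy $2$.

**(F2)** A root mean squared error of $a$ in $\ell_\infty$ yields one of at most $2\sqrt a$ in $\ell_2$. To see this, replace $\hat\theta$ by an $\ell_\infty$-nearest point $\tilde\theta$ of the unit $\ell_1$ ball. Then $|\tilde\theta-\theta|^2\le2\|\tilde\theta-\theta\|_\infty\le4\|\hat\theta-\theta\|_\infty$.

### E.2 Part (a)

Let $M=2nN$. The parameters are $a,\theta\in\mathbb R^M$ with $|\theta_j|\le a_j$ and $\sum_ja_j\le1$. The pool is the disjoint union of two types of query:

- $x\in\{\pm1\}^M$, with value $\langle x,a\rangle$;
- $x\in\{0,\pm1\}^M$ with at most $n$ nonzero entries, with value $\langle x,\theta\rangle$.

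The loss is the $\ell_\infty$ or $\ell_2$ error in $\theta$.

**Non-adaptive learners.** Choose $J$ uniformly, and set $a=e_J$ and $\theta=\pm e_J$ with a uniform sign. With probability at least $1/2$, no query of the second type involves $J$. In that event the data contain no information about the sign. The Bayes mean squared error is therefore at least $1/2$.

**An adaptive learner.** Use (F1) with $\lfloor n/2\rfloor$ labels to estimate $a$. Select the $n$ largest estimated coordinates. Some selected coordinate has true value at most $1/n$, so every unselected $j$ satisfies

$$|\theta_j|\le a_j\le1/n+2\|\hat a-a\|_\infty.$$

Use the remaining labels and (F1) to estimate $\theta$ on the selected coordinates, and return zero elsewhere. The root mean squared error in $\ell_\infty$ is at most $C\sqrt{\log N/n}$. Fact (F2) gives the Euclidean claim.

### E.3 Part (b)

Let $L\ge2$ be a power of two, and let $K,d$ be positive integers with $d\ge4+4N/K$. The parameter $\theta$ consists of $KL$ blocks $\theta_j\in\mathbb R^{2^d}$ and satisfies $\|\theta\|_1\le1$. A query is a $\{0,\pm1\}$-vector $x$ supported on at most $L$ blocks, with value $\langle x,\theta\rangle$. The loss is the $\ell_\infty$ or $\ell_2$ error in $\theta$.

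**Non-adaptive learners.** Let $\theta$ be a uniformly chosen standard basis vector. Reveal its block after the design has been fixed. On average, at most $N/K$ queries touch that block, so the information about the position within it is at most $N/(2K)$. By Fano's inequality, the position is misidentified with probability at least

$$1-\frac{N/(2K)+\log2}{d\log2}\ge\frac12.$$

An error below $1/2$ would identify the position. Hence $R_N^{\rm na}\ge1/\sqrt8>1/3$ for both losses.

**Probing blocks.** Up to $L$ blocks can be probed together with $L$ labels. Draw a uniform sign vector $s_j$ for each block, and assign the blocks distinct columns of an $L\times L$ Hadamard matrix. In query $i$, multiply $s_j$ by the $i$th entry of its column. Orthogonality recovers

$$z_j=\langle s_j,\theta_j\rangle+\mathcal N(0,1/L).$$

Put $\tau=6/\sqrt L$, and say that the probe *fires* if $|z_j|\ge\tau$.

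Call a block *heavy* if $\|\theta_j\|_\infty\ge\tau$, and *light* if $\|\theta_j\|_1\le\tau/2$. A heavy block fires with probability at least $1/2$, as is seen by flipping the sign at its largest coordinate. A light block fires with probability at most $2e^{-9/2}$. At most $2/\tau\le L/2$ blocks are not light.

**An adaptive learner.** Give every block the initial score $b=\lceil5\log L\rceil$. While more than $L$ blocks remain, probe each remaining block once. Add $2$ to its score if it fires and subtract $1$ otherwise. Discard a block when its score reaches zero.

If this stage would use more than $16bKL$ labels, stop and return zero. Otherwise, apply (F1) to the remaining blocks with $dL$ labels, and return zero on the discarded blocks.

**Analysis.** Let $I$ be one score increment. For a heavy block, $\mathbb E(2/3)^I\le1$. The maximal inequality for nonnegative supermartingales shows that it is discarded with probability at most $(2/3)^b\le L^{-2}$.

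For a light block, $\mathbb E2^I\le2/3$. If $T_j$ is its lifetime under indefinitely repeated probes, then $\mathbb P(T_j>k)\le2^b(2/3)^k$. Summing gives $\mathbb E(4/3)^{T_j}\le12\cdot2^b$. Set $T_j=0$ for the other blocks. By the inequalities of Jensen and Markov,

$$\mathbb P\Big(\frac1{KL}\sum_jT_j>4b\Big)\le12\cdot2^b(3/4)^{4b}\le12L^{-2}.$$

A round with $A>L$ remaining blocks costs $L\lceil A/L\rceil\le2A$ labels. At least $A/2$ of those blocks are light. The screening stage therefore costs at most $4\sum_jT_j$ labels.

With probability at least $1-13/L$, the learner stays within its screening budget and keeps every heavy block. If $d\ge\log L$, its mean squared error in $\ell_\infty$ is consequently at most

$$\tau^2+\frac{13}L+\frac{C\log(2L2^d)}{dL}\le\frac CL.$$

**Parameters.** Choose the largest power of two $L\ge2$ with $41^2L^2b\le\rho$. If none exists, then $\rho$ is bounded, and any admissible $L,K,d$ prove the claim. Otherwise $b\le\rho\le N$. Set

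$$K=\lceil\sqrt{N/b}\,\rceil,\qquad d=\lceil8\sqrt{Nb}\,\rceil.$$

Both conditions on $d$ hold, and the total number of labels is at most $16bKL+dL\le41L\sqrt{Nb}\le n$. Maximality gives $L\ge c\sqrt{\rho/\log(2+\rho)}$. This proves the claim for the maximum loss, and (F2) gives the Euclidean claim.

### E.4 Part (c)

Put $\lambda^2=72\log(2n^2)$ and $B=\lambda^2(3+\log n)$. If $\rho<64B$, then $G$ is bounded and part (b) suffices. Otherwise, set

$$T=\Big\lfloor\Big(\frac{\rho}{64B}\Big)^{1/3}\Big\rfloor,\qquad d=\Big\lfloor\frac n{4T}\Big\rfloor,\qquad K=\Big\lfloor\frac n{2BT^2}\Big\rfloor.$$

Since $n\ge\rho\ge64BT^3$, we have

$$1\le K,T\le n,\qquad d\ge\lambda^2T^2,\qquad Kd\ge\frac{n^2}{32BT^3}\ge2N. \tag{15}$$

Let $\mathcal C=\{\pm d^{-1/2}\}^d$, a set of unit vectors. The parameter is $\theta\in\mathbb R^{\mathcal C}$ with $\|\theta\|_1\le1$. The pool consists of all functions $x:\mathcal C\to\{0,\pm K^{-1/2},\pm1\}$ whose mean square under the uniform distribution is at most $1/K$. Define

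$$f_\theta(x)=\sum_{v\in\mathcal C}\theta(v)x(v),\qquad Sf_\theta=\sum_{v\in\mathcal C}\theta(v)v.$$

Coordinate $l$ of $Sf_\theta$ is $\sqrt{K/d}$ times the value of $f_\theta$ at the pool point $v\mapsto\sqrt{d/K}\,v_l$. Thus $S$ defines a Euclidean loss.

**Non-adaptive learners.** Let $\theta$ be the unit mass at a uniform $v\in\mathcal C$. For any fixed queries, comparison with pure noise bounds the mutual information between $v$ and the labels by $N/(2K)$.

Let $\bar v$ be the posterior mean. The coordinates of $v$ are independent under the prior, so the information is at least the sum of the coordinatewise informations. By Pinsker's inequality, this sum is at least $\frac d2\mathbb E|\bar v|^2$. Using (15), the Bayes mean squared error is

$$1-\mathbb E|\bar v|^2\ge1-\frac N{Kd}\ge\frac12.$$

**An adaptive learner.** Draw $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,T\}$. Put $\tau_s=j_s/T$ and $\sigma_s=\tau_s/\lambda$. Start with $U_1=\varnothing$, and write

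$$z_s=\sum_{v\notin U_s}\theta(v)v.$$

For $s=1,\dots,T$, perform two steps.

1. For each coordinate $l$, query $v\mapsto\sqrt{d/K}\,v_l\mathbf 1\{v\notin U_s\}$ exactly $\lceil K/(d\sigma_s^2)\rceil$ times. Averaging and rescaling gives $a_s=z_s+g_s$, where $g_s$ is an isotropic Gaussian with coordinate variance at most $\sigma_s^2$.
2. If $|a_s|\le3\sigma_s\sqrt d$, set $U_{s+1}=U_s\cup\{v:|\langle a_s,v\rangle|\ge\tau_s/2\}$. Otherwise set $U_{s+1}=U_s$.

Finally, choose $s_*$ uniformly from $\{1,\dots,T\}$. For each $l$, query $v\mapsto\sqrt d\,v_l\mathbf 1\{v\in U_{s_*}\}$ exactly $T$ times. Return the vector of averages divided by $\sqrt d$.

**The final queries belong to the pool.** By Hoeffding's inequality, each set added in step 2 has uniform measure at most

$$2\exp\Big(-\frac{(\tau_s/2)^2}{18\sigma_s^2}\Big)=2e^{-\lambda^2/72}=n^{-2}\le\frac1{KT}.$$

Every $U_s$ therefore has measure at most $1/K$, as required.

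**Error.** Condition on the history before step $s$ and on $j_s$. Fix $v\notin U_s$ with $|\langle z_s,v\rangle|\ge\tau_s$. By (15), $|z_s|\le1\le\sigma_s\sqrt d$. Thus $v$ is added unless $|g_s|>2\sigma_s\sqrt d$ or $|\langle g_s,v\rangle|>\tau_s/2$. By Chebyshev's inequality, these events have total probability at most $1/4+4/\lambda^2\le1/2$.

Now average over $j_s$, using $\mathbb P(\tau_s\le y)\ge y-1/T$ for $y\in[0,1]$. The conditional expected $|\theta|$-mass added at step $s$ is at least

$$\frac12\sum_{v\notin U_s}|\theta(v)|\Big(|\langle z_s,v\rangle|-\frac1T\Big)\ge\frac12\Big(|z_s|^2-\frac1T\Big).$$

The total mass is at most $1$. Summing over $s$ gives $\sum_s\mathbb E|z_s|^2\le3$, so $\mathbb E|z_{s_*}|^2\le3/T$. The output equals $Sf_\theta-z_{s_*}$ plus independent centered noise of mean square $1/T$. Its mean squared error is at most $4/T$.

**Budget.** The procedure uses at most

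$$2dT+K\lambda^2T^2\sum_{s=1}^Tj_s^{-2}$$

labels. Since $e^y\le1+(e-1)y$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_sj_s^{-2}\Big)\le\exp\Big((e-1)\sum_{j\ge1}j^{-2}\Big)\le e^3.$$

Hence $\sum_sj_s^{-2}>3+\log n$ with probability at most $1/n$. This event is known before any query is made, and on it we return zero instead. The modification adds at most $1/n\le1/T$ to the mean squared error. Otherwise the procedure uses at most $2dT+KBT^2\le n$ labels.

We conclude that $R_n^{\rm ad}\le\sqrt{5/T}$, while $R_N^{\rm na}\ge1/\sqrt2$. Since $B\le C\log^2n$,

$$R_N^{\rm na}\ge\sqrt{T/10}\;R_n^{\rm ad}\ge c\Big(\frac{\rho}{\log^2n}\Big)^{1/6}R_n^{\rm ad}.\qquad∎$$
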